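# Limit Law and Sharp Uniform Confidence Band for Optimal Transport Maps on Planar Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponnoprat, Okano and Imaizumi found the limit distribution of the uniform error of a kernel estimator of the optimal transport map on the line, and showed that the bootstrap reproduces it. We prove the corresponding theorem in the plane, where the map has no closed form and the error process has no weak limit in the uniform norm. For positive Hölder densities on unknown convex supports, the studentized uniform error, centered at $2\log(1/h)-\frac12\log\log(1/h)$ for bandwidth $h$, converges to a randomly shifted Gumbel law. The ordinary bootstrap has the same limit. It yields a confidence band whose coverage is asymptotically exact, uniformly over Hölder balls. For densities of smoothness $\beta$, the normalized radius of the band is $(1+o(1))(\log n)/(1+\beta)$, and we show that the constant $1/(1+\beta)$ is minimax optimal.

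## 1. Introduction

This paper concerns inference for the optimal transport (OT) map between two distributions in the plane. For probability measures $P,Q$ on $\mathbb R^2$, the Monge problem is
$$\min_{T:\,T_\sharp P=Q}\int|x-T(x)|^2\,dP(x).\tag{1}$$
Its solution $T_0$ is to be inferred from independent samples of sizes $n$ and $m$. We seek the limit distribution of the uniform estimation error, and a band containing $T_0(x)$ for all $x$ in a compact set.

On the line, the main theorem of Ponnoprat, Okano and Imaizumi [POI] answers both questions. The studentized uniform error of the OT map between two kernel density estimators converges to the supremum of a Gaussian process, and so does its bootstrap version. Their proof applies the functional delta method to $T_0=F_Q^{-1}\circ F_P$.

In the plane there is no such formula. Moreover, the error is logarithmically correlated: all scales between the bandwidth and one contribute equally to its variance. So neither weak convergence of processes nor the classical extreme value theory of kernel estimators describes its maximum.

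Put $N=nm/(n+m)$. Our contributions are the following.

- **Limit law.** Let $e^{-t}$ be the bandwidth. The studentized uniform error, multiplied by $\sqrt N$ and centered at $2t-\frac12\log t$, converges to a randomly shifted Gumbel law, and the bootstrap has the same limit (Theorem 3). Any positive Hölder exponent is allowed, and the supports need not be known.
- **Confidence band.** The bootstrap band has asymptotically exact coverage, uniformly over Hölder balls (Corollary 4).
- **Exact minimax constant.** For smoothness $\beta$, the radius of the band is $(1+o(1))\log n/((1+\beta)\sqrt N)$. No estimator or uniformly valid band achieves a smaller constant (Theorem 5).

The technical contributions are a linearization of the estimator with uniform remainder $o(n^{-1/2})$ under Hölder continuity alone, and a reduction of its linear term to a vector field whose maximal norm can be analyzed. Unlike [POI], we require bounded convex supports.

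### 1.1 Related Studies

On the line, bands for $F_Q^{-1}\circ F_P$ go back to the distribution-free constructions of Doksum and Sievers [DS] and Switzer [Sw].

In higher dimensions, $L^2$ rates are studied in [HR, MBNWa]. Manole, Balakrishnan, Niles-Weed and Wasserman [MBNWb] prove a pointwise central limit theorem for a kernel estimator on the flat torus, for $d\ge3$ and smoothness above two. They leave $d=2$ open, except for uniform densities. Linearizing the Monge–Ampère equation and freezing its coefficients is their strategy; see also [GS]. Recent limit theorems treat potentials in $L^q$ [GMS] and scalar functionals of the map [Ko]. Our duality step resembles the expansion in [Ko]. We know of no published limit law for the uniform error of an estimator of the unregularized map between densities in dimension above one.

The logarithmic variance in the plane is known from random matching [AST]. Goldman and Huesmann [GH] identified the curl-free Gaussian free field as the limit of averaged displacements.

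Randomly shifted Gumbel limits for scalar log-correlated fields are due to [BDZ, Mad, DRZ], following [Br, Ai]. For the maximal norm of multidimensional branching Brownian motion, the centering is due to Mallein [Mal] and the limit law to Kim, Lubetzky and Zeitouni [KLZ]. These theorems do not cover our field, which is vector valued, nonstationary and has dependent components. We therefore give a full proof, using their barrier and modified moment methods. Splitting a field into a scale-invariant part and a continuous part is in the spirit of [JSW]. The Gaussian approximation uses [CCK].

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|f\|_E=\sup_E|f|$, and $K_h=h^{-2}K(\cdot/h)$. $C^\beta$ is the Hölder space and $W_2$ the quadratic Wasserstein distance. Positive constants $c,C$ may change between occurrences, and $a\lesssim b$ means $a\le Cb$. "With high probability" means with probability tending to one. Variables are *uniformly sub-Gaussian* if their tails are bounded by $Ce^{-cv^2}$.

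### 1.3 Paper Organization

Section 2 sets up the problem and Section 3 constructs the band. Section 4 states the results and outlines the proof. Section 5 concludes. Full proofs are in the appendices.

## 2. Problem Setting

### 2.1 Optimal Transport Problem with Samples

Let $P,Q$ have densities $p,q$ on open sets $\Omega_P,\Omega_Q$. By Brenier's theorem, $T_0=\nabla\varphi_0$ with $\varphi_0$ convex. Put $H=D^2\varphi_0$. We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$, where
$$n/(n+m)\to\kappa\in(0,1).\tag{2}$$

### 2.2 Statistical Inference via Confidence Band

Fix a compact set $D\subset\Omega_P$ with nonempty interior and Lebesgue-null boundary. It replaces the interval $[a,b]$ of [POI]. Given $\alpha\in(0,1)$, we want random sets $\mathcal C^{(\alpha)}(x)\subset\mathbb R^2$, as small as possible, with
$$\mathbb P\big(T_0(x)\in\mathcal C^{(\alpha)}(x)\text{ for all }x\in D\big)\to1-\alpha .$$

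## 3. Methodology

### 3.1 Kernel Estimator for OT Map

Define
$$\hat p=\frac1n\sum_iK_h(\cdot-X_i),\qquad\hat q=\frac1m\sum_jK_h(\cdot-Y_j),\tag{3}$$
and let $\hat T$ be the OT map from $\hat p$ to $\hat q$. Where its potential is not differentiable, take any measurable choice of subgradient. This is the planar form of the estimator of [POI].

To exploit smoothness above one, we allow a further smoothing $\tilde T=\tilde K_b*\hat T$. The choice $b=0$ means $\tilde T=\hat T$. Set
$$t=\log\frac1{\max(h,b)},\qquad\mathsf m(t)=2t-\tfrac12\log t .$$

#### 3.1.1 Assumption

**Assumption 1.** $\Omega_P$ and $\Omega_Q$ are bounded and convex with $C^2$ boundaries. For a non-integer $\beta>0$, $(p,q)$ belongs to the class $\mathcal P(\beta,L)$ of pairs of densities on these sets that are at least $1/L$ and have $C^\beta$ norms at most $L$.

Fix $\gamma\in(0,1)$ with $\gamma\le\beta$.

**Assumption 2.** $K$ is a smooth radial probability density supported in the unit disc. We have $h\ge n^{-1/2+c_0}$ for some $c_0>0$, and $\sqrt n\,h^{1+\gamma}\log n\to0$. Either $b=0$ for all $n$, or $b/h\to\infty$ and $\sqrt n\,b^{1+\beta}\to0$. The kernel $\tilde K$ is smooth and compactly supported, has integral one, and has vanishing moments of orders $1,\dots,\lfloor1+\beta\rfloor$.

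One admissible choice is
$$h=(\sqrt n\log^2n)^{-1/(1+\gamma)},\qquad b=(\sqrt n\log n)^{-1/(1+\beta)}.\tag{4}$$
It gives $\mathsf m(t)=(\log n)/(1+\beta)+O(\log\log n)$. When $\gamma=\beta<1$, the same holds with $b=0$.

### 3.2 Construction of Confidence Band

#### 3.2.1 Bahadur Representation of Estimation Error

Write $\Omega=\Omega_P$, $\mathsf A=pH^{-1}$ and $\mathcal L=-\operatorname{div}(\mathsf A\nabla\,\cdot)$. Let $G$ be the symmetric Neumann function: $G(\cdot,y)$ solves $\mathcal LG(\cdot,y)=\delta_y-p$, has zero conormal derivative, and has $P$-mean zero. Put $\Gamma=\nabla_xG$.

Fix a convex open set $U$ with $D\subset U\Subset\Omega$. The kernel estimators put mass slightly outside the supports, so we extend $\varphi_0$ and $G(x,\cdot)$, $x\in U$, across $\partial\Omega$ as described in Appendix B. For densities $p',q'$ set
$$\ell[p',q'](x)=\int\Gamma(x,T_0^{-1}y)\,q'(y)\,dy-\int\Gamma(x,y)\,p'(y)\,dy.\tag{5}$$
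Then $\hat\ell=\ell[\hat p,\hat q]$ is a difference of sample means:
$$\hat\ell(x)=\frac1m\sum_j\Gamma^Q_h(x,T_0^{-1}Y_j)-\frac1n\sum_i\Gamma_h^P(x,X_i),\tag{6}$$
where
$$\Gamma_h^P(x,y)=\int\Gamma(x,y+hv)K(v)\,dv,\qquad\Gamma_h^Q(x,y)=\int\Gamma\big(x,T_0^{-1}(T_0y+hv)\big)K(v)\,dv .$$

**Proposition 1 (Bahadur representation).** *Under Assumptions 1 and 2, $\|\mathbb E\hat\ell\|_U=o(n^{-1/2})$ and $\|\hat\ell\|_U=O_{\mathbb P}(n^{-1/2}\log n)$. For some $c>0$ and every compact $D'\subset U$,*
$$\|\hat T-T_0-\hat\ell\|_{D'}=O_{\mathbb P}(n^{-1/2-c}).$$

#### 3.2.2 Plug-in Estimator for the Covariance

The asymptotic covariance of $\tilde T(x)$ will turn out to be $t\,\Sigma(x)/N$. We define $\Sigma$ and its estimator by
$$\Sigma=\frac{\sqrt{\det H}}{4\pi p}\,H,\qquad\hat\Sigma=\frac{\sqrt{\det D\hat T}}{4\pi\hat p}\,D\hat T.\tag{7}$$
Set $\hat\Sigma=I$ if this formula does not give a positive definite matrix throughout $D$.

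**Lemma 2.** *Under Assumptions 1 and 2, $\|\hat\Sigma-\Sigma\|_D=O_{\mathbb P}(n^{-c})$.*

#### 3.2.3 Bootstrap and Confidence Band

Resample each sample with replacement and recompute the estimator, obtaining $\tilde T^*$. Let $\mathbb P^*$ denote probability given the data, and put
$$\mathsf S=\sqrt N\,\|\hat\Sigma^{-1/2}(\tilde T-T_0)\|_D,\qquad\mathsf S^*=\sqrt N\,\|\hat\Sigma^{-1/2}(\tilde T^*-\tilde T)\|_D .$$
Let $\hat z_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\mathsf S^*$ under $\mathbb P^*$. The band consists of the ellipses
$$\mathcal C^{(\alpha)}(x)=\big\{y:\ |\hat\Sigma(x)^{-1/2}(y-\tilde T(x))|\le\hat z_{1-\alpha}/\sqrt N\big\},\qquad x\in D.\tag{8}$$
Its construction uses neither the supports nor $G$.

## 4. Theoretical Result

### 4.1 Validity of Confidence Band

**Theorem 3 (Limit law and bootstrap consistency).** *Under Assumptions 1 and 2 there is a random variable $\mathcal Z$, with $0<\mathcal Z<\infty$ almost surely, such that for every $z\in\mathbb R$,*
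$$\mathbb P\big(\mathsf S-2t+\tfrac12\log t\le z\big)\longrightarrow F(z):=\mathbb E\exp(-\mathcal Ze^{-2z}),\tag{9}$$
$$\mathbb P^*\big(\mathsf S^*-2t+\tfrac12\log t\le z\big)\longrightarrow F(z)\quad\text{in probability}.\tag{10}$$

The law of $\mathcal Z$ depends on $P,Q,D,\kappa$, the kernels, and whether $b=0$. The bootstrap makes it unnecessary to know this law.

**Corollary 4 (Asymptotic validity of the band).** *Under Assumptions 1 and 2,*
$$\sup_{(p,q)\in\mathcal P(\beta,L)}\Big|\mathbb P\big(T_0(x)\in\mathcal C^{(\alpha)}(x)\ \forall x\in D\big)-(1-\alpha)\Big|\to0,$$
*and $\hat z_{1-\alpha}\le\mathsf m(t)+O_{\mathbb P}(1)$ uniformly over the class. For each fixed $(p,q)$,*
$$\hat z_{1-\alpha}=2t-\tfrac12\log t+F^{-1}(1-\alpha)+o_{\mathbb P}(1).$$

### 4.2 Optimality of Confidence Band

**Theorem 5 (Exact minimax constant).** *Suppose that $\mathcal P(\beta,L')$ is nonempty for some $L'<L$. With the infimum taken over all estimators,*
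$$\inf_{\bar T}\sup_{(p,q)\in\mathcal P(\beta,L)}\mathbb P\Big(\sqrt N\,\|\Sigma^{-1/2}(\bar T-T_0)\|_D>a\log n\Big)\longrightarrow\begin{cases}1,&a<1/(1+\beta),\\0,&a>1/(1+\beta).\end{cases}$$
*The second limit is attained by $\tilde T$ with the bandwidths (4).*

Consequently, a band of any shape that fits inside $\Sigma$-ellipses of radius $a\log n/\sqrt N$ about an estimator, with $a<1/(1+\beta)$, has worst-case coverage tending to zero. With the bandwidths (4), the band (8) attains the critical constant.

### 4.3 Proof Outline of Theorem 3

**Linearization (Appendix B).** We test the push-forward equation against solutions of the Neumann problem. This controls the remainder in a weak norm and needs no boundary regularity of $\hat T$. In the interior, the remainder solves an equation in divergence form with a small right-hand side, which upgrades the bound to the uniform norm.

**Extremes (Appendix C).** We study a field that at each point is a planar Brownian motion indexed by logarithmic scale. It has about $e^{2t}$ distinguishable points. Each reaches radius $r\approx2t$ with probability $e^{-r^2/2t}$, and staying below a linear barrier on the way costs a factor $1/t$. The balance $e^{2t-r^2/2t}/t\asymp1$ explains the centering. Conditionally on the coarse scales, exceedances are approximately Poisson.

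**Reduction (Appendix D).** We replace (6) by a Gaussian field. In isothermal coordinates for $H$, and after a rotation at each point, it becomes the field of Appendix C plus a continuous field.

## 5. Conclusion

The limit theorem and bootstrap band of [POI] have a planar counterpart with a different kind of limit, and the band is optimal up to a factor $1+o(1)$. Three questions remain open here. We do not identify $\mathcal Z$ explicitly. We do not show that the term $-\frac12\log t$ is also minimax optimal. Unbounded supports are not covered.

## Appendix A. Mathematical Tools

We use the inequalities of Bernstein, Dudley, Borell and Anderson in their standard forms, together with the following results.

**(T1) Regularity of $T_0$** ([CLW]; quantitative form in [CT, Theorems 1.2 and 5.3]). Under Assumption 1, the $C^{2,\gamma}(\bar\Omega)$ norm of $\varphi_0$, modulo constants, is bounded in terms of $\gamma$, $L$ and the supports. Since $\det H=p/q\circ T_0$, the matrix $H$ is uniformly positive definite. Interior Schauder estimates bound $T_0$ in $C^{1+\beta}(U)$.

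**(T2) Caffarelli's interior estimates** [Fi, Chapter 4]. Let $\det D^2\varphi=f$ in the Alexandrov sense on a compactly contained section comparable to a disc, with $1/C\le f\le C$. Then $\varphi$ satisfies an interior $C^{1,c}$ bound. If $f$ is Hölder continuous, it satisfies an interior $C^{2,c}$ bound. The constants depend only on these data.

**(T3) Linear estimates** [GM, Li]. Let $\mathsf A$ be uniformly elliptic and $C^\gamma$, and let $\mathcal Lv=f+\operatorname{div}F$ in a disc. On a smaller disc, for $2\le k<\infty$,
$$\|\nabla v\|_{L^k}\lesssim\|v\|_{L^1}+\|f\|_\infty+\|F\|_{L^k},\qquad\|\nabla v\|_{C^\gamma}\lesssim\|v\|_{L^1}+\|f\|_\infty+\|F\|_{C^\gamma}.$$
For $F=0$ and zero conormal derivative, the second bound holds up to a $C^2$ boundary.

**(T4) Isothermal coordinates** [AIM, Chapter 15]. Let $H$ be a uniformly positive definite $C^\gamma$ matrix field on $\mathbb R^2$, equal to $I$ outside a disc. There is a $C^{1,\gamma}$ diffeomorphism $\Phi$ of $\mathbb R^2$ with $D\Phi^\top D\Phi=\sigma^2H$ for a scalar function $\sigma>0$. The local norms of $\Phi^{\pm1}$ are controlled by these data.

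**(T5) Gaussian approximation** [CCK, Proposition 2.1, Remark 4.1, Lemma A.1]. Let $\Xi_1,\dots,\Xi_n$ be independent centered vectors in $\mathbb R^d$, and let $B\ge1$. Suppose that for all $i,j$ and $k=1,2$,
$$n^{-1}\sum_i\mathbb E\Xi_{ij}^2\ge c,\qquad n^{-1}\sum_i\mathbb E|\Xi_{ij}|^{2+k}\le B^k,\qquad\mathbb Ee^{|\Xi_{ij}|/B}\le2.$$
On hyperrectangles, the law of $n^{-1/2}\sum_i\Xi_i$ is within $C(B^2\log^7(dn)/n)^{1/6}$ of the centered Gaussian law with the same covariance. Changing each covariance entry by at most $\Delta$ changes these Gaussian probabilities by at most $C\Delta^{1/3}\log^{2/3}d$. The Gaussian maximum falls in a given interval of length $\epsilon$ with probability at most $C\epsilon\sqrt{\log d}$.

**Lemma 6.** *Let $f$ be a random probability density on $\Omega$ and let $\nu\ge2$. Suppose that $\mathbb E\|f-p\|_2^2\lesssim1$ and $\mathbb E(\int g(f-p))^2\lesssim\|g\|_2^2/\nu$ for all $g$. Then $\mathbb EW_2^2(f,p)\lesssim(\log\nu)/\nu$.*

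*Proof.* Since $p\ge1/L$, Peyre's inequality [Pe] gives $W_2(f,p)\lesssim\|f-p\|_{H^{-1}(\Omega)}$. Expand in the Neumann eigenbasis of the Laplacian, whose $k$-th positive eigenvalue is at least $ck$. The indices $k\le\nu$ contribute at most $C\nu^{-1}\sum_{k\le\nu}1/k$ to the expected square. The others contribute at most $C/\nu$. ∎

The next lemma is a ballot estimate of Bramson's type [Br].

**Lemma 7.** *Let $X$ be a Brownian bridge on $[0,\tau]$ from $a$ to $a'$, with $1\le a,a'\le\sqrt\tau$. Put $\omega(u)=\min(a^2+u,a'^2+\tau-u)$ and $g=M\omega^{1/3}$ for a constant $M>0$. Then, for $v\ge1$,*
$$\mathbb P(X\ge-g)\le C_M\frac{aa'}\tau,$$
$$\mathbb P\big(X\ge-g,\ X_u\le g(u)\text{ for some }u\text{ with }\omega(u)\ge v\big)\le C_M\frac{aa'}{\tau}\,v^{-1/12}.$$

*Proof.* Let $Y$ be the bridge from $a+g(0)\asymp a$ to $a'+g(\tau)\asymp a'$. The measure $\mu=-g''$ is nonnegative, and $\int\sqrt\omega\,d\mu\lesssim1$. By the Cameron–Martin formula and integration by parts, the law of $X+g$ has density at most $\exp\int Y\,d\mu$ with respect to that of $Y$. Also
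$$\mathbb P(Y>0)=1-e^{-2Y_0Y_\tau/\tau}\lesssim aa'/\tau .$$

Given $Y>0$, the process is a three-dimensional Bessel bridge. The Bessel transition density is $(y/x)(2\pi u)^{-1/2}e^{-(x-y)^2/2u}(1-e^{-2xy/u})$. As the endpoints are $O(\sqrt\tau)$, the first half of the bridge therefore has bounded density with respect to the Bessel process $\mathsf R$ started at $Y_0$. On this half, $\omega\asymp a^2+u$. The second half is symmetric.

Hence the variables $Y_u/\sqrt{\omega(u)}$ are uniformly sub-Gaussian, and Jensen's inequality bounds the conditional expectation of $\exp(2\int Y\,d\mu)$. This proves the first claim.

Next,
$$\mathbb P\Big(\inf_{u\ge u_0}\mathsf R_u\le y\Big)\le y\,\mathbb E\mathsf R_{u_0}^{-1}\lesssim y(a^2+u_0)^{-1/2}.$$
Sum over dyadic ranges of $\omega$. The conditional probability that $Y\le2g$ somewhere on $\{\omega\ge v\}$ is $O(v^{-1/6})$. Cauchy–Schwarz gives the second claim. ∎

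## Appendix B. Proof of the Bahadur Representation

All bounds in this appendix are uniform over $\mathcal P(\beta,L)$.

Extend $\varphi_0$ to a strongly convex $C^{2,\gamma}$ function on a thin convex neighborhood $\Omega^+$ of $\bar\Omega$. Extend $G(x,\cdot)$ to $\Omega^+$ by higher-order reflection from a boundary collar at positive distance from $U$. This extension is linear, bounded on $C^{1,\gamma}$, and preserves constants. Define
$$\Gamma_0(x,z)=-\frac{\sqrt{\det H(x)}}{2\pi p(x)}\,\frac{H(x)z}{z^\top H(x)z}.$$

**Lemma 8.** *There is $\gamma'\in(0,\gamma)$ such that, for $x,x'\in U$ and $y\in\Omega^+$:*

*(a) $|\Gamma(x,y)-\Gamma_0(x,x-y)|\lesssim|x-y|^{\gamma'-1}$.*

*(b) $|\nabla_y\Gamma(x,y)|\lesssim|x-y|^{-2}$, and $\Gamma(x,\cdot)$ is bounded in $C^{1,\gamma}$ outside any fixed neighborhood of $\bar U$.*

*(c) $|\Gamma(x,y)-\Gamma(x',y)|\lesssim|x-x'|^\gamma|x-y|^{-1-\gamma}$ if $|x-y|\ge4|x-x'|$.*

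*Proof.* First let $y$ lie in a compact neighborhood of $\bar U$ in $\Omega$. Let $N_y$ be the fundamental solution of $-\operatorname{div}(\mathsf A(y)\nabla\,\cdot)$ with pole $y$, multiplied by a fixed cutoff in $C_c^\infty(\Omega)$ that equals one near this compact set.

Then $g=G(\cdot,y)-N_y$ solves $\mathcal Lg=f+\operatorname{div}F$, with $f$ bounded and $F=(\mathsf A-\mathsf A(y))\nabla N_y$. We have $|F(x)|\lesssim|x-y|^{\gamma-1}$, so $F\in L^k$ for $2<k<2/(1-\gamma)$. The energy estimate and (T3) bound $\nabla g$ in $L^k_{\rm loc}$.

Apply the Hölder estimate of (T3) on a disc about $x$ of radius $\rho\asymp|x-y|$. After rescaling, it gives $|\nabla g|+\rho^\gamma[\nabla g]_\gamma\lesssim\rho^{-2/k}$ there. This proves (a) and (c) for such $y$, with $\gamma'=1-2/k$.

By symmetry of $G$, the function $\Gamma(x,\cdot)$ solves the homogeneous equation away from $x$, with zero conormal derivative. The maximum principle extends (a) and (c) to $y$ near the boundary, and (T3) gives (b). ∎

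For $i\in\{P,Q\}$, it follows that
$$|\Gamma^i_h(x,y)|\lesssim(|x-y|+h)^{-1},\qquad|\Gamma_h^i(x,y)-\Gamma_h^i(x',y)|\lesssim h^{-2}|x-x'|^\gamma.\tag{B.1}$$

**Lemma 9.** *Let $p',q'$ be probability densities, depending on $n$, supported within distance $o(1)$ of $\Omega_P,\Omega_Q$. Let $T'=\nabla\varphi'$ be their OT map. Suppose that for some $c>0$:*

*(i) on compact subsets of $\Omega_P$ and $\Omega_Q$, the $C^c$ norms of $p'-p$ and $q'-q$ are $O(n^{-c})$;*

*(ii) $\epsilon=W_2(p',p)+W_2(q',q)$ and $\delta^2=\int(p'-p)^2/p'$ satisfy $\epsilon^{1+\gamma}+\epsilon\delta\lesssim n^{-1/2-c}$.*

*Write $\ell=\ell[p',q']$. Then, for some $c'>0$ and each compact $D'\subset U$,*
$$\|T'-T_0\|_{C^1(U)}\lesssim n^{-c'},\qquad\|T'-T_0-\ell\|_{D'}\lesssim n^{-c'}\big(\|\ell\|_U+n^{-1/2}\big).$$

*Proof.* Take $\varphi'$ convex and Lipschitz on $\mathbb R^2$, and put $u=\varphi'-\varphi_0$.

**Step 1. Closeness in $C^1$.** We use the stability argument of [HR, MBNWa]. With $y=T_0x'$, the cost
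$$\varphi_0(x)-\varphi_0(x')-\langle y,x-x'\rangle\asymp|y-T_0x|^2$$
differs from $|x-y|^2/2$ by a function of $x$ plus a function of $y$. So $T'$ is also optimal for it. Compare $T'$ with the coupling obtained by gluing optimal couplings of $(p',p)$, $(p,q)$ and $(q,q')$. This gives $\|\nabla u\|_{L^2(p')}\lesssim\epsilon$.

By monotonicity, $\partial\varphi'\to T_0$ uniformly on compact subsets of $\Omega$. The images of such sets thus lie where $q'\asymp1$. The points belonging to two distinct subdifferentials form a null set, so $\varphi'$ is locally an Alexandrov solution of $\det D^2\varphi'=p'/q'(\nabla\varphi')$. Its sections of small fixed height are close to those of $\varphi_0$.

The two parts of (T2), applied in turn, give a local $C^{2,c}$ bound. Interpolation with the $L^2$ bound proves the first claim.

**Step 2. A weak bound.** Let $S=T_0^{-1}\circ T'=\mathrm{id}+w$ and $\mu=S_\sharp p'-p'$. Then $w=H^{-1}\nabla u+O(|\nabla u|^{1+\gamma})$. The function $u_\mu=\int G(\cdot,y)\,d\mu(y)$ satisfies $\nabla u_\mu=\ell$ and $\mathcal Lu_\mu=\mu$ in $U$. Put $v=u-u_\mu$.

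Let $|\zeta|\le1$ be supported in $U$ with $\int\zeta=0$, and let $g=\int G(x,\cdot)\zeta(x)\,dx$. It solves the Neumann problem $\mathcal Lg=\zeta$ and is bounded in $C^{1,\gamma}(\Omega^+)$. Taylor's formula and Cauchy–Schwarz give
$$\int\zeta u_\mu=\int(g\circ S-g)\,p'=\int_\Omega\langle\mathsf A\nabla u,\nabla g\rangle+O(\epsilon^{1+\gamma}+\epsilon\delta)=\int\zeta u+O(n^{-1/2-c}).$$
After adding a constant to $v$, we get $\|v\|_{L^1(U)}\lesssim n^{-1/2-c}$.

**Step 3. A uniform bound.** Take convex sets $U_0\Subset U_1\Subset U_2\Subset U$ and $\zeta\in C_c^\infty(U_1)$. By Step 1, $\|w\|_{C^1(U)}\lesssim n^{-c}$. Each point of $U_1$ therefore has an $S$-preimage in $U_2$. It has no other preimage, because $\varphi'$ is strictly convex there. Changing variables $x\mapsto x+\tau w(x)$, we obtain
$$\int\zeta\,d\mu=\int_0^1\!\!\int_{U_2}\langle\nabla\zeta(x+\tau w),w\rangle\,p'\,dx\,d\tau=\int\langle\nabla\zeta,\mathsf A\nabla u+F\rangle,$$
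where $F$ does not depend on $\zeta$ and $\|F\|_{U_1}\lesssim n^{-c}\|\nabla u\|_{U_2}$.

Thus $\mathcal Lv=\operatorname{div}F$ in $U_1$. By (T3) and Step 2, the local $L^k$ norms of $\nabla v$ are at most $C_kn^{-c}(\|\nabla u\|_{U_2}+n^{-1/2})$.

Also $\nabla v$ is locally bounded in $C^\gamma$, since $\mu$ has bounded density on $U$. Averaging over discs of radius $\rho$ gives $|\nabla v|\lesssim\rho^{-2/k}\|\nabla v\|_{L^k}+\rho^\gamma$. Choose $\rho=n^{-1/\gamma}$ and $k$ large. Then
$$\|\nabla v\|_{U_0}\lesssim n^{-c/2}\big(\|\nabla v\|_{U_2}+\|\ell\|_U+n^{-1/2}\big).$$
The exponent does not depend on the sets. Finitely many iterations over nested sets prove the second claim. ∎

**Proof of Proposition 1 and Lemma 2.** We check the hypotheses of Lemma 9.

*Densities.* Bernstein's inequality on a net gives, with high probability,
$$\|\hat p-K_h*p\|_{\mathbb R^2}+h\|\nabla(\hat p-K_h*p)\|_{\mathbb R^2}\lesssim\sqrt{\log n/(nh^2)}.$$
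In the interior, $K_h*p-p$ is $O(h^\gamma)$ and is bounded in $C^\gamma$. Interpolation gives (i). Since $K_h*p\ge c$ on $\Omega$ and the boundary layer has area $O(h)$, we also get $\delta^2\lesssim h+h^{2\gamma}+\log n/(nh^2)$.

*Wasserstein distances.* Let $P_n$ be the empirical measure. Partition $\Omega$ into $O(n)$ cells of diameter at most $n^{-1/2}$, and spread the empirical mass of each cell proportionally to $p$. Lemma 6 applies with $\nu=n$, so $\mathbb EW_2^2(P_n,P)\lesssim(\log n)/n$.

For independent $X\sim P$ and $V\sim K$, the law of $X+\tau V$ moves with velocity $\mathbb E[V\mid X+\tau V]$. This velocity is $O(\tau^\gamma)$ at distance more than $\tau$ inside $\Omega$. Elsewhere, on a set of probability $O(\tau)$, it is at most one. Hence $W_2(K_h*P,P)\lesssim h^{1+\gamma}+h^{3/2}$.

The same bounds hold for $Q$. So $\epsilon\lesssim h^{3/2}+n^{-1/2}\log n$ with high probability. Since $h\le n^{-1/(2+2\gamma)}$, $\gamma<1$, and
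$$h^{3/2}\delta\lesssim h^2+h^{3/2+\gamma}+\sqrt{h\log n/n},$$
condition (ii) follows.

*Bias.* We have $\int\Gamma(x,y)p(y)\,dy=0$. Using Lemma 8 and smooth cutoffs, write $\Gamma(x,\cdot)=g_0+g_1+g_2$. Here $g_0$ is bounded in $C^{1,\gamma}(\Omega^+)$. The functions $g_1,g_2$ are supported in a fixed compact subset of $\Omega$, with $\|g_1\|_{L^1}\lesssim h$ and $\|\nabla g_2\|_{L^1}\lesssim\log(1/h)$.

Integrated against $K_h*p-p$, the first two terms give $O(h^{1+\gamma})$. The third gives
$$h\int_0^1\!\!\iint\langle\nabla g_2(y),v\rangle\,\big(p(y-\tau hv)-p(y)\big)K(v)\,dv\,dy\,d\tau.$$
Arguing in the same way for $Q$, we obtain
$$\Big|\int\Gamma_h^i(x,y)p(y)\,dy\Big|\lesssim h^{1+\gamma}\log(1/h).\tag{B.2}$$

*Conclusion.* By (B.1), the summands of (6) have size $O(1/h)$ and variance $O(\log n)$. Bernstein's inequality on a net gives $\|\hat\ell\|_U\lesssim n^{-1/2}\log n$ with high probability. Lemma 9 now proves both statements. ∎

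**Bootstrap version.** Under the joint law of data and resample, the expansion also holds for $\hat T^*$ with $\hat\ell^*=\ell[\hat p^*,\hat q^*]$. Indeed, Bernstein's inequality applies conditionally in the same way. For the Wasserstein bound (cf. [GMS, Lemma 2.9]), pass each resampled point through an optimal coupling of $P_n$ and $P$. This produces an i.i.d. sample from $P$, so $\mathbb EW_2^2(P_n^*,P)\le4\,\mathbb EW_2^2(P_n,P)$.

## Appendix C. Maximum of a Log-Correlated Vector Field

Apart from $\mathsf m$ and $\gamma$, the notation here is local to this appendix. $D$ is any compact set with nonempty interior and null boundary.

Let $\psi$ be smooth, radial and supported in the unit disc, with $\int|\nabla\psi|^2=2$. Put $\psi_u=\psi(e^u\cdot)$. Let $W,W'$ be independent white noises on $\mathbb R^2\times\mathbb R$, and let $\mathcal F_s$ be generated by their restrictions to $u\le s$. Define
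$$B_s(x)=\int_0^s\!\!\int\nabla\psi_u(x-y)\,W(dy,du),$$
and define $B'$ from $W'$ in the same way. For each $x$, $B(x)$ is a standard planar Brownian motion. The field $(B_{b+s}-B_b)(e^{-b}\cdot)$ is a copy of $B_s$ independent of $\mathcal F_b$.

Let $k_t,k_t'$ be kernels on $D\times\mathbb R^2$ with $\int k_t(x,y)\,dy=1$ and $\int k_t'(x,y)\,dy=0$. Assume that both satisfy the following conditions, with $C_0\ge1$.

- **(K1)** $k_t(x,y)=0$ for $|x-y|>C_0e^{-t}$. Also $|k_t|\le C_0e^{2t}$ and $|k_t(x,y)-k_t(x',y)|\le C_0e^{2t}(e^t|x-x'|)^\gamma$.
- **(K2)** As $t\to\infty$, $e^{-2t}k_t(x,x+e^{-t}v)$ converges uniformly to a continuous function of $(x,v)$.

The parameter $t$ may run along a sequence. Put
$$Z^{>s}(x)=\int k_t(x,y)(B_\infty-B_s)(y)\,dy+\int k'_t(x,y)(B'_\infty-B'_s)(y)\,dy,\qquad Z=Z^{>0}.$$
These fields are well defined, because $\|k_t(x,\cdot)*\nabla\psi_u\|_2\lesssim e^{t-u}$. The same bound for increments in $x$ shows that the supremum of $|Z^{>t}|$ over a disc of radius $e^{-t}$ is uniformly sub-Gaussian.

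**Proposition 10.** *Let $R:D\to\mathbb R^2$ be a continuous $\mathcal F_\infty$-measurable random field, and let $M_t=\|R+Z\|_D$. There is a random variable $\mathcal Z\in(0,\infty)$ such that*
$$\mathbb P(M_t\le\mathsf m(t)+z)\to\mathbb E\exp(-\mathcal Ze^{-2z}),\qquad z\in\mathbb R.$$

### C.1 High Points

Let $t\ge3$. Put $\lambda=\mathsf m(t)/t\in[1.8,2]$ and $\langle u\rangle=1+\min(u,t-u)$. Let $\mathcal N_s$ be a maximal $e^{-s}$-separated subset of $D$.

For $0\le s\le t$ and integers $0\le j\le s$, put $s_j=(s-j-1)_+$. Given $x$, let $\xi_j$ be the supremum of $|Y(x')|+e^{-s_j}|\nabla Y(x')|$ over
$$Y\in\{B_u-B_{s_j},\ B'_u-B'_{s_j}\},\qquad u\in[s_j,s_j+2],\qquad|x'-x|\le3C_0e^{-s_j}.$$
When $s=t$, add to $\xi_0$ the supremum of $|Z^{>t}|$ within distance $e^{-t}$ of $x$. By scaling, the $\xi_j$ are uniformly sub-Gaussian, and $\xi_j$ depends only on the noise after $s_j$. Set
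$$V_s(x)=\max_j(\xi_j-j),\qquad V=V_t.$$

Summing over layers, we see that within distance $3C_0e^{-s}$ of $x$, the oscillation of $B_u$ and $B'_u$, $u\le s$, is at most $C\sum_je^{-j}\xi_j\lesssim1+V_s(x)$. Hence, for $x'\in D$ within $e^{-t}$ of $x_0\in\mathcal N_t$,
$$|Z^{>u}(x')-B_t(x_0)+B_u(x_0)|\lesssim1+V(x_0),\qquad0\le u\le t.\tag{C.1}$$
Suppose also that $s=t-r$ for a positive integer $r$, and that $|x-x'|\le r^{-2}e^{-s}$. Summing $r^{-2}e^{r-j}\xi_j$ over $j\ge r$ gives
$$\max_{u\le s}|B_u(x)-B_u(x_0)|+|Z(x')-Z^{>s}(x')-B_s(x)|\lesssim r^{-2}(r+V(x_0)).\tag{C.2}$$

Define $B_s^+(x)=|B_s(x)|+C_1(1+V_s(x))$, with $C_1$ so large that:

- $B_t^+(x_0)$ bounds both $|Z(x')|$ and $|B_s(x)+Z^{>s}(x')|$ in the situations above;
- $B_s^+(x)$ bounds $|B_u(x')|$ for $u\in[s,s+1]$ and $|x'-x|\le e^{-s}$.

For $A\ge1$, put $f_u=A+\langle u\rangle^{1/3}$. Call $x_0\in\mathcal N_t$ *high* if $B_t^+(x_0)\ge\mathsf m(t)-A$.

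**Lemma 11.** *The constants below depend only on $\psi$, $C_0$, $\gamma$ and a bound for the diameter of $D$, and on $A$ where indicated.*

*(i) $\mathbb P\big(\max_{\mathcal N_t}B_t^+\ge\mathsf m(t)+A\big)\le Ce^{-A}$.*

*(ii) Let $r\ge2$, let $\mathcal N'\subset\mathcal N_t$ be deterministic, and let $t$ be large given $A$. Outside an event of probability $Ce^{-A}+C_A(r^{-1/12}+e^{-2t}|\mathcal N'|)$, the following holds. We have $\|B_u\|_D\le\lambda u+f_u$ for all $u\le t$. Every high point $x_0$ lies outside $\mathcal N'$, has $V(x_0)\le6A$, and satisfies, with $\theta_0=B_t(x_0)/|B_t(x_0)|$,*
$$\lambda u-\langle\theta_0,B_u(x_0)\rangle\ge\langle u\rangle^{1/3}\quad\text{whenever }\langle u\rangle\ge r/2.\tag{C.3}$$

*Proof.* Fix $x$, and let $\mathcal G_s$ be the event that $|B_u(x)|\le\lambda u+f_u$ for all $u\le s$. We first show that, for $y\ge0$,
$$\mathbb P(\mathcal G_s,\ |B_s(x)|\ge\lambda s+f_s-y)\lesssim e^{-2s-f_s+3y}.\tag{C.4}$$
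For $s<1$ this is the exponential Markov inequality.

Let $s\ge1$. Since $s(\log t)/t\le1+\log s$, we have $\lambda^2s/2\ge2s-1-\log s$. So the density of $|B_s(x)|$ at $\lambda s+f_s-y'$, $y'\ge0$, is at most $CAs\,e^{-2s+\lambda(y'-f_s)}$. Condition on this value and on the direction $\theta$ of $B_s(x)$. Then
$$X_u=\lambda u-\langle\theta,B_u(x)\rangle+A+1+(u/s)\langle s\rangle^{1/3}$$
is a Brownian bridge from $A+1$ to $y'+1$. On $\mathcal G_s$ it stays above $-3\min(u,s-u)^{1/3}$. By Lemma 7, this has probability at most $CA^2(1+y')^2/s$; that bound is trivial if an endpoint exceeds $\sqrt s$. Integrating over $y'\in[0,y]$ proves (C.4).

Next, for $y,v\ge0$,
$$\mathbb P(\mathcal G_s,\ B_s^+(x)\ge\lambda s+f_s-y,\ V_s(x)\ge v)\lesssim e^{-2s-f_s+3y-v}.\tag{C.5}$$
Indeed, suppose that $V_s(x)=\xi_j-j$. The function $\lambda u+f_u$ is increasing, so the event implies $\xi_j\ge j+v$ and
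$$|B_{s_j}(x)|\ge\lambda s_j+f_{s_j}-y-U_j,\qquad U_j=|B_s(x)-B_{s_j}(x)|+C_1(1+\xi_j).$$
The pair $(U_j,\xi_j)$ is independent of $\mathcal F_{s_j}$. By (C.4) at time $s_j$ and Hölder's inequality, the probability is at most
$$Ce^{-2s-f_s+3y+3j}\,\mathbb E[e^{3U_j};\,\xi_j\ge j+v]\lesssim e^{-2s-f_s+3y}e^{Cj-c(j+v)^2}.$$
Summing over $j$ proves (C.5).

Suppose that $\|B_u\|_D$ reaches $\lambda u+f_u$, and let $s$ be the integer part of the first such time. Then the event in (C.5), with $y=v=0$, occurs at some point of $\mathcal N_s$. This has probability at most $C\sum_se^{-f_s}\lesssim e^{-A}$.

Now use (C.5) at $s=t$. The choice $y=1$, $v=0$ gives (i). The choice $y=2A+1$, with $v=0$ or $v=6A$, gives the claims about $\mathcal N'$ and $V$.

A high point with $V\le6A$ that respects the barrier has $\big||B_t|-\mathsf m(t)\big|\le C_A$. The density of $|B_t|$ in this range is at most $C_Ate^{-2t}$. By the second part of Lemma 7, the bridge $X$ respects the barrier and violates (C.3) with probability at most $C_Ar^{-1/12}/t$. Sum over $\mathcal N_t$. ∎

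### C.2 Proof of Proposition 10

Fix $z$. We let $t\to\infty$ first and then the integer $r\to\infty$. Put $s=t-r$ and $s'=s+\lceil4\log r\rceil$. Choose continuous $\mathcal F_r$-measurable fields $R_r$ with $\|R_r\|_D\le\log r$ and $\|R-R_r\|_D\to0$ in probability.

**Step 1. Blocks.** Tile the plane by squares of side $r^2e^{-r}$ and shrink each about its center by the factor $1-1/r$. Call the results *boxes*, and let $D_r$ be the part of $D$ that they cover. Do the same with side $r^{-2}e^{-s}$, and call the shrunken squares contained in $D_r$ *blocks*.

Let $\mathcal N'$ consist of the points of $\mathcal N_t$ within $e^{-t}$ of a point of $D$ that lies in no block. Then $\limsup_te^{-2t}|\mathcal N'|\lesssim1/r$.

For a block $I$ with center $x$, put $\theta=B_s(x)/|B_s(x)|$ and $d_u=\lambda u-\langle\theta,B_u(x)\rangle$. Let $E_I$ be the event that all of the following hold:

- (a) $d_r\ge r^{1/4}$, $\ d_u\ge\langle u\rangle^{1/10}$ on $[r,s]$, and $r^{1/4}\le d_s+z\le r^3$;
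- (b) $\max_I\langle\theta,Z^{>s}\rangle+\langle\theta,R_r(x)\rangle>2r+d_s+z$;
- (c) $\|Z^{>s'}\|_I>2(t-s')+r^{1/10}$.

Let $E=\bigcup_IE_I$.

**Step 2. The event $E$ describes the maximum.** For each $\epsilon\in(0,1)$, we claim that in the iterated limit
$$\mathbb P(M_t>\mathsf m(t)+z+\epsilon,\ E^c)\to0,\qquad\mathbb P(M_t\le\mathsf m(t)+z-\epsilon,\ E)\to0.\tag{C.6}$$
Work on the event of Lemma 11(ii), and assume that $\|R\|_D+|z|+1\le A$ and $\|R-R_r\|_D\le\epsilon/2$. The excluded probability is arbitrarily small in the limit if $A$ is large.

Suppose that $|R(x')+Z(x')|>\mathsf m(t)+z+\epsilon$. The nearest $x_0\in\mathcal N_t$ is high, so $x'$ lies in a block $I$, with center $x$. Since $V(x_0)\le6A$, for large $r$ we have
$$|B_t(x_0)|\ge\mathsf m(t)-C_A,\qquad|B_t(x_0)-B_s(x)|\lesssim r^2.$$
Thus $d_s\lesssim r^2$ and $|\theta-\theta_0|\lesssim r^2/t$.

We may replace $\theta_0$ by $\theta$ in (C.3) at a cost $o(1)$. This is trivial when $\lambda u-\langle\theta,B_u(x_0)\rangle\ge\sqrt t$. Otherwise the barrier gives $|B_u(x_0)|-\langle\theta,B_u(x_0)\rangle\lesssim\sqrt t$. Then $B_u(x_0)$ is within $O(t^{3/4})$ of $|B_u(x_0)|\theta$, and
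$$|\langle\theta-\theta_0,B_u(x_0)\rangle|\lesssim t|\theta-\theta_0|^2+t^{3/4}|\theta-\theta_0|\to0.$$
Together with (C.2), this proves (a).

Since $|B_s(x)|\asymp t$ and $|R(x')+Z^{>s}(x')|\lesssim r^2$, (C.2) also gives
$$|R(x')+Z(x')|=\lambda s-d_s+\langle\theta,R(x')+Z^{>s}(x')\rangle+O(1/r)+o(1).$$
This proves (b). Finally, (c) follows from (C.1) and (C.3) at $u=s'$.

Conversely, suppose that $E_I$ holds, and let $x'$ attain the maximum in (b). Then
$$\langle\theta,B_s(x)+Z^{>s}(x')+R_r(x)\rangle>\mathsf m(t)+z.$$
So the nearest $x_0$ is high, and $V(x_0)\le6A$. By (C.2), $M_t>\mathsf m(t)+z-\epsilon$. This proves (C.6).

**Step 3. First moment.** Condition on $\mathcal F_r$. Put $\tau=s-r$ and $a=2r-\langle\theta,B_r(x)\rangle$, so that $d_r=a+o(1)$. For bounded $d$, the joint density of $(d_s,\theta)$ is
$$\frac{\lambda s-d}{2\pi\tau}\exp\Big(-\frac{|(\lambda s-d)\theta-B_r(x)|^2}{2\tau}\Big)=(1+o(1))\,\frac t\pi\,e^{-2\tau}e^{2(d-a)}.$$

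Given $(d_s,\theta)$, the process $d_u$ is a Brownian bridge on $[r,s]$. Under the endpoint conditions in (a), the function $\omega$ of Lemma 7 is at least $c\langle u\rangle^{1/2}$, so $\langle u\rangle^{1/10}\lesssim\omega^{1/3}$. The bridge stays positive with probability $1-e^{-2d_rd/\tau}$. By the second part of Lemma 7, it therefore stays above $\langle u\rangle^{1/10}$ with probability $(1+O(r^{-c})+o(1))\,2ad/\tau$.

The pair $(Z^{>s},Z^{>s'})$ is independent of $\mathcal F_s$. By (K1) and (K2), its restriction to a block, rescaled by $e^t$, converges in law in the uniform norm when the centers converge to a point $x$. The supremum norm of a centered continuous Gaussian field has no atom in $(0,\infty)$. Hence
$$\int_{r^{1/4}}^{r^3}ye^{2y}\,\mathbb P\big(\text{(b), (c)}\mid\mathcal F_r,\ \theta,\ d_s+z=y\big)\,dy$$
converges to a bounded function $\Psi_r(x,\theta)$, which does not depend on $z$.

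There are $r^4e^{2s}$ blocks per unit area. Let $\Lambda=\sum_I\mathbb P(E_I\mid\mathcal F_r)$. By dominated convergence, the upper and lower limits of $\Lambda$ as $t\to\infty$ are both $(1+O(r^{-c}))\,e^{-2z}\mathcal Z_r$, with a deterministic error bound, where
$$\mathcal Z_r=\frac2\pi\,r^4e^{2r}\int_{D_r}\int_{\mathbb S^1}ae^{-2a}\,\mathbf 1\{a\ge r^{1/4}\}\,\Psi_r(x,\theta)\,d\theta\,dx .$$

**Step 4. Poisson approximation.** Given $\mathcal F_r$, the event $E_I$ depends only on the noise in
$$\mathcal K_I=\{(y,u):\ u>r,\ \operatorname{dist}(y,I)\le2C_0e^{-\min(u,t)}\}.$$
In particular, different boxes are conditionally independent for large $r$.

Fix $I$. To each other block $I'$ in the same box, assign the first
$$b\in\big((t-\mathbb N)\cap[r,s]\big)\cup\{s'\}\quad\text{such that}\quad\operatorname{dist}(I,I')>4C_0e^{-b}.$$
Such a $b$ exists, because blocks are $r^{-3}e^{-s}$ apart. The blocks with a given $b$ are covered by $O(r^8)$ squares of side $e^{-b}$.

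Suppose that $E_{I'}$ holds and $b\le s$, and let $x$ now be the center of $I'$. We have $\lambda(t-b)\ge\mathsf m(t-b)$. Projecting on the direction $\theta$ of $I'$ and using (a) and (b), we get
$$\max_{x'\in I'}|B_s(x)-B_b(x)+Z^{>s}(x')|\ge\mathsf m(t-b)+\tfrac12\langle b\rangle^{1/10}.\tag{C.7}$$
If $b=s'$, then (c) gives instead $\|Z^{>s'}\|_{I'}\ge\mathsf m(t-s')+r^{1/10}$.

These necessary conditions involve only the noise in $\mathcal K_{I'}$ after time $b$, a region disjoint from $\mathcal K_I$. They are therefore independent of $\mathcal F_r$ and $E_I$ jointly.

On each covering square, rescale by $e^b$ and apply Lemma 11(i) with $t-b$ in place of $t$. Condition (K1) is invariant under this rescaling. Given $\mathcal F_r$ and $E_I$, the probability that another $E_{I'}$ occurs in the box is thus at most
$$\epsilon_r=Cr^8\sum_{k\ge r}e^{-k^{1/10}/2}\longrightarrow0 .$$
Using (C.7) with the smallest $b$ for all blocks shows also that the conditional probability $\pi_\square$ that some $E_I$ occurs in a box $\square$ is at most $\epsilon_r$.

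It follows that $\pi_\square$ lies between $1-\epsilon_r$ and $1$ times $\sum_{I\subset\square}\mathbb P(E_I\mid\mathcal F_r)$. Hence
$$\mathbb P(E^c\mid\mathcal F_r)=\prod_\square(1-\pi_\square)=\exp\big(-(1+O(\epsilon_r))\Lambda\big).\tag{C.8}$$

**Step 5. Convergence.** Let $\mathcal Z\in[0,\infty]$ be a subsequential limit in law of $\mathcal Z_r$, and put $F(z)=\mathbb E\exp(-\mathcal Ze^{-2z})$. By (C.6), Step 3 and (C.8),
$$\limsup_t\mathbb P(M_t\le\mathsf m(t)+z-\epsilon)\le F(z)\le\liminf_t\mathbb P(M_t\le\mathsf m(t)+z+\epsilon).$$
Since $F$ is continuous and $z,\epsilon$ are arbitrary, the distribution functions converge to $F$. Lemma 11(i) gives $F(+\infty)=1$, so $\mathcal Z<\infty$ almost surely.

**Step 6. Positivity.** Fix a large $r$. By (C.1), $Z^{>s'}(x)$ has covariance $(t-s')I+O(\sqrt{t-s'})$, so it is nondegenerate. It is independent of $Z^{>s}-Z^{>s'}$. Hence $\Psi_r>0$ and $\mathcal Z_r>0$, and (C.8) gives $\liminf_t\mathbb P(E)>0$ for $z=0$.

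On $E$ we have $\|B_s\|_D\ge\mathsf m(s)-r^3$. Apply this with a fixed convolution kernel, so that $t$ runs through all large reals. We obtain $\mathbb P(\|B_t\|_D\ge\mathsf m(t)-C)\ge c$ for all large $t$.

Given $k$, choose $u$ so large that $D$ contains $k$ translates of $e^{-u}D$ at mutual distances above $2e^{-u}$. On these sets, $B_t-B_u$ gives independent copies of $B_{t-u}$ on $D$. With probability at least $1-(1-c)^k$, therefore,
$$\|B_t\|_D\ge\mathsf m(t-u)-C-\|B_u\|_D.$$
So, for large $A$, a high point exists with probability close to one. By Lemma 11(ii) and (C.1), we then have $M_t\ge\mathsf m(t)-C_A-\|R\|_D$ with probability close to one. Thus $F(-\infty)=0$, which means that $\mathcal Z>0$ almost surely. ∎

## Appendix D. Full Proof of Theorem 3

Put $\tilde\ell=\tilde K_b*\hat\ell$, or $\tilde\ell=\hat\ell$ if $b=0$. Let $\mathsf G$ be the centered Gaussian field with the covariance of $\sqrt N\,\Sigma^{-1/2}\tilde\ell$.

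**Lemma 12.** *Let $n^{-1/2}\le h\le n^{-c}$, and let either $b=0$, or $b\le n^{-c}$ and $b/h\to\infty$. Uniformly over $\mathcal P(\beta,L)$ and $x\in D$,*
$$\operatorname{Cov}\mathsf G(x)=tI+O(\sqrt t),\qquad\|\mathsf G\|_D\le\mathsf m(t)+O_{\mathbb P}(1).$$
*For fixed $(p,q)$, $\|\mathsf G\|_D-\mathsf m(t)$ converges to a law of the form (9).*

*Proof.* Let $b=0$ until Step 4, and work on $U$. Put $c_P^2=N/n$ and $c_Q^2=N/m$, so that $c_P^2+c_Q^2=1$. Take independent white noises $\mathsf W^P,\mathsf W^Q$ on $\mathbb R^2$. By (B.2), up to a uniformly negligible centering term,
$$\mathsf G(x)=\sum_{i\in\{P,Q\}}c_i\int f_h^i(x,y)\,\mathsf W^i(dy),\qquad f^i_h(x,y)=\Sigma(x)^{-1/2}\,\Gamma_h^i(x,y)\sqrt{p(y)}\,\mathbf 1_\Omega(y).$$

**Step 1. Isothermal coordinates.** Extend $H$ to the plane and take $\Phi$ from (T4). Let $J=|\det D\Phi|=\sigma^2\sqrt{\det H}$. The matrix $\mathsf O=\sigma^{-1}D\Phi\,H^{-1/2}$ is orthogonal. Direct substitution of (7) gives, with all coefficients evaluated at $x$,
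$$-\mathsf O\,\Sigma^{-1/2}\,\Gamma_0(x,z)\sqrt p=\sqrt{J/\pi}\ \frac{D\Phi\,z}{|D\Phi\,z|^2}.\tag{D.1}$$

Let $\eta(\omega)$ be $\pi^{-1/2}\omega/|\omega|^2$ times a smooth radial cutoff equal to one near zero. Put $\Lambda_P=D\Phi$ and $\Lambda_Q=D\Phi\,H^{-1}$, and define
$$\eta_h^i(x,\omega)=\int\eta(\omega-h\Lambda_i(x)v)K(v)\,dv,$$
$$\rho_h^i(x,y)=-\mathsf O(x)f_h^i(x,y)-\sqrt{J(y)}\,\eta_h^i(x,\Phi x-\Phi y).$$
These remainders have uniformly bounded support, and
$$|\rho_h^i(x,y)|\lesssim|x-y|^{\gamma'-1}.\tag{D.2}$$

To check this for $i=Q$ and $y$ near $x$, use $x-T_0^{-1}y'=H(x)^{-1}(T_0x-y')+O(|T_0x-y'|^{1+\gamma})$. By Lemma 8(a) and (D.1),
$$-\mathsf O\,\Sigma^{-1/2}\,\Gamma(x,T_0^{-1}y')\sqrt{p(x)}=\sqrt{J(x)}\,\eta\big(\Lambda_Q(T_0x-y')\big)+O(|T_0x-y'|^{\gamma'-1}).$$
Average over $y'=T_0y+hv$. Then replace $\Lambda_Q(T_0x-T_0y)$ by $\Phi x-\Phi y$, and $p(x),J(x)$ by $p(y),J(y)$. This costs $O(|x-y|^{\gamma-1})$, because $|\nabla^k_\omega\eta_h^i|\lesssim(|\omega|+h)^{-1-k}$ for $k=0,1$. The case $i=P$ is the same with the identity in place of $T_0$.

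**Step 2. The remainder converges uniformly.** For $x'$ near $x$, put $\delta=|x-x'|^{\gamma/4}$. If $|x-y|\ge\delta$, then
$$|\rho_h^i(x,y)-\rho_h^i(x',y)|\lesssim|x-x'|^\gamma\delta^{-2}.$$
This follows from Lemma 8(c) when $h\le c\delta$ and from (B.1) otherwise, with the same bounds for $\eta$. Together with (D.2), it gives $\|\rho_h^i(x,\cdot)-\rho_h^i(x',\cdot)\|_2\lesssim|x-x'|^c$, uniformly in $h$.

By dominated convergence, $\rho_h^P(x,\cdot)$ and $\rho_h^Q(x,\cdot)$ converge in $L^2$ to a common limit $\rho_0(x,\cdot)$. Write
$$\mathsf W^P=c_P\mathsf W-c_Q\mathsf W',\qquad\mathsf W^Q=c_Q\mathsf W+c_P\mathsf W',$$
with fixed independent white noises $\mathsf W,\mathsf W'$. By Dudley's bound, the fields $\sum_ic_i\int\rho_h^i\,d\mathsf W^i$ are tight in the uniform norm, uniformly over the class. For fixed $(p,q)$, they converge uniformly in probability to the continuous field $\int\rho_0\,d\mathsf W$.

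**Step 3. The singular part.** In the coordinate $\omega=\Phi y$, the noise $\sqrt J\,\mathsf W(dy)$ is a white noise $\tilde{\mathsf W}(d\omega)$. We may realize it from the noise $W$ of Appendix C as
$$\tilde{\mathsf W}(f)=\frac1{2\sqrt\pi}\int_{\mathbb R}\int(f*\Delta\psi_u)(y)\,W(dy,du).$$
Indeed, $\int|\nabla\psi|^2=2$ gives $\int_0^\infty r^3|\hat\psi(r)|^2\,dr=4\pi$, so the variance is $\|f\|_2^2$ by Plancherel's theorem.

Now $\Delta\eta=2\sqrt\pi\,\nabla\delta_0+\zeta$ with $\zeta\in C_c^\infty$. Hence $\eta*\Delta\psi_u=2\sqrt\pi\,\nabla\psi_u+\zeta*\psi_u$. Every Sobolev norm of $\zeta*\psi_u$ is $O(e^{-2u})$ for $u>0$, and every Sobolev norm of $\eta*\Delta\psi_u$ is $O(e^u)$ for $u<0$. Therefore $\eta*\tilde{\mathsf W}$ equals $B_\infty$ plus a smooth field. Treat $\mathsf W'$ in the same way, using $W'$.

Let $k^i(\Phi x,\cdot)$ be the density of $\Phi x-h\Lambda_i(x)V$, where $V\sim K$. We have shown that
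$$-\mathsf O\,\mathsf G=(R_h+Z)\circ\Phi,\tag{D.3}$$
where $R_h$ converges uniformly in probability to a continuous $\mathcal F_\infty$-measurable field $R$. Here $Z$ is the field of Appendix C with
$$k_t=c_P^2k^P+c_Q^2k^Q,\qquad k_t'=c_Pc_Q(k^Q-k^P).$$
These kernels satisfy (K1), and they satisfy (K2) by (2). Proposition 10 on $\Phi(D)$ gives the limit law. The two uniform claims follow from (C.1) and Lemma 11(i).

**Step 4. The case $b>0$.** The matrices $\mathsf O$ and $\Sigma$ are Hölder continuous, and $b^\gamma\log n\to0$. Up to a negligible term, $-\mathsf O\,\mathsf G$ is therefore the convolution of the right side of (D.3) with $\tilde K_b$. This replaces $k_t(\Phi x,y)$ by
$$\int\tilde K_b(x-x')\,k_t(\Phi x',y)\,dx',$$
and likewise for $k_t'$.

The new kernels satisfy (K1) at scale $b$. We have $h/b\to0$ and $\int k^i(\Phi x',y)\,dx'=J(\Phi^{-1}y)^{-1}+o(1)$. So they also satisfy (K2), with limits $\tilde K(-D\Phi(x)^{-1}v)/J(x)$ and $0$. Conclude as in Step 3. ∎

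**Proof of Theorem 3.** By (T1), $\|\tilde K_b*T_0-T_0\|_D\lesssim b^{1+\beta}=o(n^{-1/2})$. Proposition 1, its bootstrap version and Lemma 2 then give
$$\mathsf S=\sqrt N\|\Sigma^{-1/2}(\tilde\ell-\mathbb E\tilde\ell)\|_D+o_{\mathbb P}(1),\qquad\mathsf S^*=\sqrt N\|\Sigma^{-1/2}(\tilde\ell^*-\tilde\ell)\|_D+o_{\mathbb P}(1).$$

Write each norm as a supremum of inner products over $(x,\theta)\in D\times\mathbb S^1$. By (B.1), restricting to a net of mesh $n^{-C}$ changes these suprema, and that of $\mathsf G$, by $o_{\mathbb P}(1)$. The logarithm of the size of the net is $O(\log n)=O(t)$.

Divide the resulting vectors by $\sqrt t$. They are normalized sums of $n+m$ independent centered vectors, conditionally on the data in the bootstrap case. The summands are $O(1/h)$, and the population variances tend to one by Lemma 12.

A product of two coordinates of a summand has size and variance $O(h^{-2})$. By Bernstein's inequality, the bootstrap covariances are thus within $O_{\mathbb P}\big(\sqrt{\log n/(nh^2)}\big)$ of the population ones.

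Since $nh^2\ge n^{2c_0}$, (T5) applies with $B\asymp1/h$ and gives errors $O(n^{-c})$. Its last assertion shows that, before division by $\sqrt t$, the Gaussian maximum falls in an interval of length $\epsilon$ with probability $O(\epsilon)$. This absorbs the $o_{\mathbb P}(1)$ terms, so
$$\sup_z|\mathbb P(\mathsf S\le z)-\mathbb P(\|\mathsf G\|_D\le z)|\to0,\qquad\sup_z|\mathbb P^*(\mathsf S^*\le z)-\mathbb P(\|\mathsf G\|_D\le z)|\xrightarrow{\ \mathbb P\ }0,\tag{D.4}$$
uniformly over $\mathcal P(\beta,L)$. Lemma 12 gives (9) and (10). ∎

## Appendix E. Additional Proofs

**Proof of Corollary 4.** The distribution function $F_n$ of $\|\mathsf G\|_D$ is continuous. By (D.4), for each small $\epsilon>0$, with probability tending to one uniformly over the class,
$$F_n^{-1}(1-\alpha-\epsilon)\le\hat z_{1-\alpha}\le F_n^{-1}(1-\alpha+\epsilon).$$
The coverage event is $\{\mathsf S\le\hat z_{1-\alpha}\}$, so (D.4) gives the first claim. The claims about $\hat z_{1-\alpha}$ follow from Lemma 12, since $F$ is continuous and strictly increasing. ∎

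**Proof of Theorem 5.** The upper bound follows from (4), (D.4) and Lemma 12. For the lower bound, fix $(p,q)\in\mathcal P(\beta,L')$, and let $\Gamma$ and $\Sigma$ refer to this pair. Put
$$h_0=(n^{-1/2}\log^2n)^{1/(1+\beta)},\qquad t_0=\log(1/h_0),\qquad\nu=n/\log n .$$

**Step 1. A prior.** Take a smooth nonnegative lattice partition of unity of mesh $h_0$. Let $\chi_i$, $i\ge1$, be its members whose supports meet a fixed compact neighborhood of $\bar U$ in $\Omega$. Let $\chi_0=1-\sum_{i\ge1}\chi_i$ and $\pi_i=\int\chi_ip$. Draw $w\sim\mathrm{Dirichlet}(\nu\pi)$ and set
$$p'=p\sum_i(w_i/\pi_i)\chi_i .$$
Construct $q'$ independently in the same way, around $T_0(\bar U)$ and with $m$ in place of $n$. We display the terms for $P$ only.

Represent $w$ by independent gamma variables. Bernstein's inequality gives, with high probability,
$$\max_i|w_i/\pi_i-1|\lesssim\sqrt{\log n/(\nu h_0^2)}=h_0^\beta/\log n .$$
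So $\|p'-p\|_{C^\beta}\lesssim1/\log n$. Hence $(p',q')\in\mathcal P(\beta,L)$, and condition (i) of Lemma 9 holds.

The Dirichlet covariance formula verifies the hypotheses of Lemma 6. Thus $\epsilon\le n^{-1/2}\log^2n$ and $\delta\lesssim h_0^\beta$ with high probability, which gives condition (ii).

Let $\Gamma_i(x)=\pi_i^{-1}\int\Gamma(x,y)\chi_i(y)p(y)\,dy$. Then
$$\sum_i\pi_i\Gamma_i=0,\qquad|\Gamma_i|\lesssim1/h_0,\qquad\sum_i\pi_i|\Gamma_i|^2\lesssim t_0.$$
Bernstein's inequality on a net gives $\|\sum_iw_i\Gamma_i\|_U\lesssim n^{-1/2}\log^2n$ with high probability. By Lemma 9, the OT map of $(p',q')$ satisfies, on $D$,
$$T'=T_0-\sum_iw_i\Gamma_i+(\text{term for }Q)+o_{\mathbb P}(n^{-1/2}).$$
The same lemma shows that the matrix (7) of $(p',q')$ is $\Sigma+o_{\mathbb P}(1)$.

**Step 2. The posterior.** Generate each observation by drawing a label $i$ from $w$ and then a point from $\chi_ip/\pi_i$. Revealing the labels can only help the estimator.

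Let $n_i$ be the label counts. The posterior of $w$ is Dirichlet with parameters $a_i=\nu\pi_i+n_i$, and $\max_i|a_i/(n\pi_i)-1|\to0$ in probability. Write $w=g/\sum_ig_i$, where the $g_i$ are independent $\mathrm{Gamma}(a_i)$ given the data.

We have $\sum_ig_i=(n+\nu)(1+O_{\mathbb P}(n^{-1/2}))$. So for any estimator $\bar T$, the field $\sqrt N\,\Sigma^{-1/2}(\bar T-T')$ equals a function of the data, plus $o_{\mathbb P}(1)$, plus
$$\Xi=\frac{\sqrt N}{n+\nu}\,\Sigma^{-1/2}\sum_i(g_i-a_i)\Gamma_i+(\text{term for }Q).$$
In the positive semidefinite order, the conditional covariance of $\Xi$ is within factors $1\pm o_{\mathbb P}(1)$ of that of
$$\Xi^0=c_P\,\Sigma^{-1/2}\sum_i\sqrt{\pi_i}\,\zeta_i\Gamma_i+(\text{term for }Q),$$
where the $\zeta_i$ are independent standard normal variables.

**Step 3. The size of $\Xi^0$.** Take a white noise on pairs $(y,i)$ with intensity $\chi_i(y)p(y)\,dy$. Its marginal in $i$ gives the variables $\sqrt{\pi_i}\,\zeta_i$. Its marginal in $y$ gives the field $\mathsf G$ of Lemma 12, with bandwidths $h=h_0$ and $b=0$.

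By Lemma 8, the variance of $\Xi^0(x)-\mathsf G(x)$ in this coupling is at most
$$C+C\int h_0^2\,(|x-y|+h_0)^{-4}\,dy\lesssim1 .$$
On a sufficiently fine polynomial net of $D\times\mathbb S^1$, the maximum of $\langle\theta,\Xi^0(x)\rangle$ is therefore at least
$$\mathsf m(t_0)-O_{\mathbb P}(\sqrt{\log n})=(1-o_{\mathbb P}(1))\frac{\log n}{1+\beta}.$$
All coordinates have variance $(1+o(1))t_0$.

**Step 4. Conclusion.** Each $g_i$ is a sum of $n$ independent $\mathrm{Gamma}(a_i/n)$ variables. On the net, $\Xi/\sqrt{t_0}$ is thus a normalized sum of $n+m$ conditionally independent vectors. Their coordinates have variance $O(1)$, fourth cumulant $O(h_0^{-2})$ and subexponential norm $O(1/h_0)$.

Since $nh_0^2\ge n^c$, (T5) applies with $B\asymp1/h_0$. It replaces $\Xi$ by its Gaussian counterpart, uniformly over all hyperrectangles. By Anderson's inequality, the Gaussian probability of a shifted cube is at most that of the centered cube, and decreasing the covariance only increases the latter.

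By Step 3, this probability tends to zero for cubes of half-side $a'\log n$ whenever $a'<1/(1+\beta)$. Take $a<a'<1/(1+\beta)$ to absorb the $o_{\mathbb P}(1)$ terms. The Bayes probability that the loss is at most $a\log n$ then tends to zero, uniformly in $\bar T$. The prior gives $\mathcal P(\beta,L)$ probability tending to one, which proves the lower bound. ∎

## References

- [Ai] E. Aïdékon. Convergence in law of the minimum of a branching random walk. *Ann. Probab.* 41, 2013.
- [AIM] K. Astala, T. Iwaniec, G. Martin. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane.* Princeton, 2009.
- [AST] L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 2019.
- [BDZ] M. Bramson, J. Ding, O. Zeitouni. Convergence in law of the maximum of the two-dimensional discrete Gaussian free field. *Comm. Pure Appl. Math.* 69, 2016.
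- [Br] M. Bramson. Convergence of solutions of the Kolmogorov equation to travelling waves. *Mem. Amer. Math. Soc.* 44, 1983.
- [CCK] V. Chernozhukov, D. Chetverikov, K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2017.
- [CLW] S. Chen, J. Liu, X.-J. Wang. Global regularity for the Monge–Ampère equation with natural boundary condition. *Ann. of Math.* 194, 2021.
- [CT] T. C. Collins, F. Tong. Boundary regularity of optimal transport maps on convex domains. arXiv:2507.05395.
- [DRZ] J. Ding, R. Roy, O. Zeitouni. Convergence of the centered maximum of log-correlated Gaussian fields. *Ann. Probab.* 45, 2017.
- [DS] K. Doksum, G. Sievers. Plotting with confidence: graphical comparisons of two populations. *Biometrika* 63, 1976.
- [Fi] A. Figalli. *The Monge–Ampère Equation and Its Applications.* EMS, 2017.
- [GH] M. Goldman, M. Huesmann. A fluctuation result for the displacement in the optimal matching problem. arXiv:2105.02915.
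- [GM] M. Giaquinta, L. Martinazzi. *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs.* 2nd ed., Edizioni della Normale, 2012.
- [GMS] A. González-Sanz, G. Mordant, S. Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.
- [GS] A. González-Sanz, S. Sheng. Linearization of Monge–Ampère equations and statistical applications. arXiv:2408.06534.
- [HR] J.-C. Hütter, P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49, 2021.
- [JSW] J. Junnila, E. Saksman, C. Webb. Decompositions of log-correlated fields with applications. *Ann. Appl. Probab.* 29, 2019.
- [KLZ] Y. H. Kim, E. Lubetzky, O. Zeitouni. The maximum of branching Brownian motion in $\mathbb R^d$. arXiv:2104.07698.
- [Ko] H. Kono. Central limit theorems for optimal transport functionals. arXiv:2610.27857.
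- [Li] G. M. Lieberman. *Oblique Derivative Problems for Elliptic Equations.* World Scientific, 2013.
- [Mad] T. Madaule. Maximum of a log-correlated Gaussian field. *Ann. Inst. Henri Poincaré Probab. Stat.* 51, 2015.
- [Mal] B. Mallein. Maximal displacement in the $d$-dimensional branching Brownian motion. arXiv:1504.00597.
- [MBNWa] T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman. Plugin estimation of smooth optimal transport maps. arXiv:2107.12364.
- [MBNWb] T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman. Central limit theorems for smooth optimal transport maps. arXiv:2312.12407.
- [Pe] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018.
- [POI] D. Ponnoprat, R. Okano, M. Imaizumi. Uniform confidence band for optimal transport map on one-dimensional data. arXiv:2307.09257.
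- [Sw] P. Switzer. Confidence procedures for two-sample problems. *Biometrika* 63, 1976.
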